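# A Short Proof of the Oracle Inequality for the Balancing Principle: One Estimate for Every Realization of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Mathé and Pereverzev bounded the mean squared error of the balancing principle when a linear functional is estimated from indirect data with colored Gaussian noise. Their setting assumes a known monotone bound for the variance and an unknown monotone bound for the bias, both at most one on the parameter grid.

We give a short, self-contained proof of their theorem. It consists of one deterministic estimate, valid for every realization of the noise, and one Gaussian integral. The error needs no separate analysis on an exceptional event, and no balancing index has to be compared with an optimal one.

The same argument improves the leading constant from $36p^2\kappa^2$ to $36\kappa^2$. Here $\kappa$ is the tuning parameter and $p$ is the largest ratio of consecutive noise bounds.

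**MSC Classification:** 47A52, 65J22, 62G05

**Keywords:** Balancing principle, oracle inequality, linear functionals, Gaussian noise

## 1 Introduction

This note answers the following question:

*Can the error of the balancing principle be compared directly with the error bound at an arbitrary grid point, however large the noise turns out to be?*

It can, and this yields a short proof of the main result of Bauer, Mathé and Pereverzev [BMP05, Theorem 2.1].

### 1.1 Observations and data functionals

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces. We observe

$$y^\delta=Ax+\delta\xi,\qquad \delta>0.$$

For each $f\in\mathcal Y$ the variable $\langle f,\xi\rangle$ is centered Gaussian with variance $\|\mathbf K_\xi f\|^2$, where $\mathbf K_\xi^2$ is the covariance operator.

The value $\langle l,x\rangle$ of a given functional is estimated by $\langle z_\alpha,y^\delta\rangle$, with non-random elements $z_\alpha\in\mathcal Y$, $\alpha>0$. In [BMP05] these are the Tikhonov approximations $z_\alpha=(\alpha I+AA^*)^{-1}Al$, but their form will play no role. The task is to choose $\alpha$ from the data.

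### 1.2 Earlier work on the parameter choice

The balancing principle goes back to Lepskiĭ [Lep90]. It was applied to functionals in inverse problems in [GP00]. The proof in [BMP05] takes from [BP05, MP06] a risk bound at the last grid point where the noise bound dominates the bias bound. It then compares this point with the best one, at the price of a factor $p^2$.

The deterministic core of that reasoning is isolated in [Mat06], which together with [BP05] is the work closest to ours. A bound on the ratio of consecutive noise levels enters there as well. It also enters the later oracle inequalities for related rules in [BMM19] and [SSK20].

We use two known ideas. The first is Lepskiĭ's: show that some comparison index passes the test, then apply the triangle inequality. This is the source of the familiar constant $6$. The second is to collect all excessive noise values in one random remainder, as Goldenshluger and Lepski [GL11] do for their different, minimization-based rule.

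What we add is the choice of the comparison index. We take the *first* index at which the noise threshold has fallen to a *random* level or below, and this level accounts for both the bias and the remainder.

### 1.3 Outline

- Section 2 describes the parameter choice and contains the complete proof.
- Section 3 compares this proof with the customary one, and section 4 concludes.

## 2 The balancing principle

### 2.1 Description of the rule

Let $\Delta_M=\{\alpha_0<\alpha_1<\dots<\alpha_M\}$ be a grid of positive parameters. Let $\Omega$ be a known non-decreasing function such that

$$\Omega(\alpha_0)\ge\delta\qquad\text{and}\qquad\|\mathbf K_\xi z_\alpha\|\le 1/\Omega(\alpha),\quad\alpha\in\Delta_M.\tag{1}$$

We abbreviate

$$\theta=\langle l,x\rangle,\qquad \theta_i=\langle z_{\alpha_i},y^\delta\rangle,\qquad s_i=\delta/\Omega(\alpha_i),$$

so that $1\ge s_0\ge\dots\ge s_M>0$.

Given $\kappa>0$, call an index $j\in\{0,\dots,M\}$ *accepted* if

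$$|\theta_j-\theta_i|\le4\kappa s_i\qquad\text{for all } i\le j.\tag{2}$$

The index $0$ is always accepted. The rule selects $\alpha_+=\alpha_m$, where $m$ is the largest accepted index. This is the rule (6)–(7) of [BMP05].

### 2.2 The oracle inequality

As in [BMP05], a continuous non-decreasing function $\Phi$ with $0=\Phi(0)\le\Phi\le1$ is called *admissible* if

$$|\langle l-A^*z_\alpha,x\rangle|\le\Phi(\alpha),\qquad\alpha>0.$$

We assume that such a function exists. The rule is measured against

$$\mathbf e_\delta^2=\inf\left\{\Phi(\alpha_k)^2+s_k^2:\ \Phi\text{ admissible},\ 0\le k\le M\right\},$$

which is the quantity $\mathbf e_\delta^2(x,z_\alpha,\Delta_M)$ of [BMP05].

**Theorem 2.1** *In the Gaussian model of section 1.1, suppose that (1) holds. Then for every $\kappa>0$*

$$\mathbb E\left|\langle l,x\rangle-\langle z_{\alpha_+},y^\delta\rangle\right|^2\le36\kappa^2\,\mathbf e_\delta^2+185\sqrt{M+1}\,\exp(-\kappa^2/8).$$

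**Proof**

Fix an admissible $\Phi$ and any index $k$. By (1), each $g_i=\Omega(\alpha_i)\langle z_{\alpha_i},\xi\rangle$ is centered Gaussian with variance at most one, and

$$\theta-\theta_i=\langle l-A^*z_{\alpha_i},x\rangle-s_ig_i.$$

Put

$$W=\max_{0\le i\le M}|g_i|\,\mathbf 1_{\{|g_i|>\kappa\}},\qquad r=\max\{\Phi(\alpha_k),\ \kappa s_k,\ W\}.$$

*The error never exceeds $6r$.* We have $|g_i|\le\max\{\kappa,W\}$ and $s_i\le1$. Since $\Phi$ is non-decreasing, it follows that

$$|\theta-\theta_i|\le\Phi(\alpha_k)+s_i|g_i|\le r+\max\{\kappa s_i,r\},\qquad i\le k.\tag{3}$$

Let $j$ be the smallest index with $\kappa s_j\le r$. It exists and satisfies $j\le k$, because $\kappa s_k\le r$. Thus (3) gives $|\theta-\theta_j|\le2r$. For $i<j$ we have $r<\kappa s_i$, so (3) also gives

$$|\theta_j-\theta_i|\le 2r+(r+\kappa s_i)\le4\kappa s_i.$$

Hence $j$ is accepted, and therefore $m\ge j$. Applying (2) to the accepted index $m$, we obtain

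$$|\theta-\theta_m|\le|\theta-\theta_j|+|\theta_j-\theta_m|\le2r+4\kappa s_j\le6r.\tag{4}$$

*The mean of $r^2$.* Each $g_i$ is distributed as a standard normal variable times a factor in $[0,1]$, and $t^4e^{t^2/4}$ increases with $|t|$. Hence

$$(\mathbb EW^2)^2\le\mathbb EW^4\le\sum_{i=0}^M\mathbb E\left[g_i^4e^{(g_i^2-\kappa^2)/4}\right]\le(M+1)\,e^{-\kappa^2/4}\int_{\mathbb R}\frac{t^4e^{-t^2/4}}{\sqrt{2\pi}}\,dt.\tag{5}$$

The integral equals $12\sqrt2<17$. Moreover, $1\le\kappa^2+e^{-\kappa^2/8}$ and $\Phi\le1$ imply $\Phi(\alpha_k)^2\le\kappa^2\Phi(\alpha_k)^2+e^{-\kappa^2/8}$. Consequently

$$\mathbb Er^2\le\Phi(\alpha_k)^2+\kappa^2s_k^2+\mathbb EW^2\le\kappa^2\left(\Phi(\alpha_k)^2+s_k^2\right)+(1+\sqrt{17})\sqrt{M+1}\,e^{-\kappa^2/8}.$$

By (4) the mean squared error is at most $36\,\mathbb Er^2$, and $36(1+\sqrt{17})<185$. Taking the infimum over $\Phi$ and $k$ proves the theorem. ∎

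We now specialize to the setting of [BMP05]. There $\Omega$ is increasing with $\Omega(0)=0$, the noise level $\delta$ is sufficiently small, and

$$\alpha_i=\Omega^{-1}(\delta)\,q^i\ \ (q>1),\qquad M\sim\ln[1/\Omega^{-1}(\delta)],\qquad p=\max_i\frac{\Omega(\alpha_{i+1})}{\Omega(\alpha_i)}.$$

Of the condition on $M$ we use only that $M\le C\ln[1/\Omega^{-1}(\delta)]$ for some $C>0$ independent of $\delta$.

**Corollary 2.2 ([BMP05, Theorem 2.1])** *In this setting, for $\delta$ sufficiently small and every $\kappa>0$,*

$$\mathbb E\left|\langle l,x\rangle-\langle z_{\alpha_+},y^\delta\rangle\right|^2\le36p^2\kappa^2\,\mathbf e_\delta^2+c_0\ln[1/\Omega^{-1}(\delta)]\exp(-\kappa^2/8),$$

*with the absolute constant $c_0=185$. It suffices that $\delta\le\Omega(e^{-C-1})$.*

**Proof**

Here $\Omega(\alpha_0)=\delta$, so theorem 2.1 applies, and $p\ge1$. The number $L=\ln[1/\Omega^{-1}(\delta)]$ is at least $C+1$. Hence $M+1\le CL+1\le L^2$. ∎

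**Remark 2.1** The power-type bounds on $\Omega$ assumed in [BMP05] were not used. Theorem 2.1 also places no restriction on the spacing of the grid or on the correlations between the $g_i$.

## 3 Comparison with the Customary Proof

The customary argument, as in [BP05, MP06] and completed in [BMP05], works with the non-random index

$$j_0=\max\{i:\Phi(\alpha_i)\le s_i\}.$$

For $\kappa\ge1$ it has four parts.

1. On the event $\{\max_i|g_i|\le\kappa\}$, the index $j_0$ is shown to be accepted. The error is then at most $6\kappa s_{j_0}$.
2. On the complement, a second error estimate is derived by comparison with the index $0$.
3. This second estimate is integrated over the complement, using Gaussian tail and moment bounds.
4. The index $j_0$ is compared with a minimizer of $\Phi(\alpha_i)^2+s_i^2$. This takes a distinction of cases and costs the factor $p^2$.

In our proof, (3)–(4) take the place of part 1 and are about as long, while (5) takes the place of part 3. Parts 2 and 4 disappear, for the following reasons.

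### 3.1 Random index vs. fixed index

A fixed index may be rejected when the noise is large, which is why part 2 is needed. Our index $j$ moves toward $0$ as $W$ grows, and it is accepted for every realization. The single estimate (4) therefore covers both small and large noise.

### 3.2 After the crossing vs. before it

The index $j_0$ lies just before the crossing of the bias and noise bounds, where the noise bound may still be far too large. For example, let

$$M=1,\qquad s_0=1,\qquad s_1=1/p,\qquad \Phi(\alpha_1)=2/p,\qquad p\ge2.$$

Then $j_0=0$ and $s_{j_0}^2=1$, whereas $\Phi(\alpha_1)^2+s_1^2=5/p^2$. So a loss of order $p^2$ in part 4 cannot be avoided on general grids.

However, the nontrivial conditions in the test (2) for an index $j$ involve only the thresholds with $i<j$. The first index at which $\kappa s_j\le r$ is therefore still accepted, however far $\kappa s_j$ has dropped below $r$. The error there is at most $2r$, and $r$ is expressed from the outset in terms of the arbitrary competitor $k$. Nothing remains to be compared.

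## 4 Conclusion

Under the monotone bias and variance bounds of section 2, the error of the balancing principle is at most $6\max\{\Phi(\alpha_k),\kappa s_k,W\}$ for every grid index $k$ and every realization of the noise. For Gaussian noise, taking the mean square of this bound gives the theorem of [BMP05], without the factor $p^2$.

The spacing of the grid still determines how close $\mathbf e_\delta$ is to the optimum over all $\alpha>0$. It does not affect the leading constant in the comparison with the best grid point.
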